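# Gaussian Approximation in Total Variation for the Combined $L_0$ and $L_1$ Penalty in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Penalized least squares selects variables and estimates their coefficients in one step, so inference requires the joint distribution of both outputs. For a combination of the $L_0$ and $L_1$ penalties, Liu and Wu (2007) found the weak limit of the estimator when the number $p$ of predictors is fixed. In this article, we prove a finite-sample Gaussian approximation in total variation that allows $p$ to be much larger than the sample size $n$. It covers the global minimizer over models of size at most $s$, uniformly over all true coefficients and all penalties, convex or not. For regular designs and errors with a continuous component, the error is of order $s^2/\sqrt n$ up to logarithms. We show that this order is attained by the combined $L_0$ and $L_1$ estimator in a sparse linear model, so that $n^{1/4}$ is the critical model size. A weak version needs only finite error variance and contains the theorem of Liu and Wu.

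**Key Words:** Berry–Esseen bound, best subset selection, nonconvex penalty, switching lemma, variable selection.

## 1 Introduction

In linear regression with many predictors, a penalty is often added to the residual sum of squares to obtain a small model. The $L_1$ penalty (Tibshirani, 1996) is convex but shrinks large coefficients. The $L_0$ penalty avoids this shrinkage at the price of a combinatorial problem. Liu and Wu (2007) combined the two and computed the global minimizer $\hat w$ by mixed integer programming. Following Knight and Fu (2000), they showed in their Theorem 2 that $\sqrt n(\hat w-w)$ converges weakly to the minimizer of a criterion driven by a Gaussian vector.

That theorem fixes $p$, the true coefficients and the shape of the penalty. It gives no rate and excludes the exact $L_0$ term. Weak convergence also does not by itself control the probability that a coefficient is estimated as zero. Pötscher and Leeb (2009) showed how misleading fixed-parameter limits can be for estimators of this kind.

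Later work has treated parts of the high-dimensional problem. Zhang and Zhang (2012) and Fan and Lv (2014) bounded the estimation and selection errors of global minimizers under concave and combined penalties. Chatterjee and Lahiri (2013) obtained rates of normal approximation for the adaptive LASSO when it finds the true model. Without selection consistency, Tian and Taylor (2017) compared Gaussian and non-Gaussian errors for polyhedral selection rules. Their bound concerns smooth test functions and is typically of order $n^{-1/10}$, and their LASSO application assumes bounded sparsity. Perry et al. (2026) handled penalized M-estimators through a Berry–Esseen bound for convex sets, whose error is polynomial in the dimension.

The closest probabilistic results concern sums of high-dimensional vectors. Chernozhukov et al. (2017) treated intersections of convex sets that each involve a fixed number of coordinates. For rectangles and nondegenerate covariance, Chernozhukov et al. (2023) reached the nearly optimal rate $(\log p)^{3/2}(\log n)/\sqrt n$. Imaizumi and Otsu (2020) and Belloni et al. (2024) studied Gaussian approximation for maximizers of empirical processes.

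In this paper, we approximate the probabilities of all Borel events for the whole estimator, with optimal polynomial dependence on $n$ and on the model size. No signal-strength, irrepresentability or convexity condition is imposed, and the selected model may be wrong with probability one. To our knowledge, no earlier result gives such an approximation for $p>n$.

The main step bounds the derivatives of a smoothed function of a sparse minimizer. It adapts Razborov's (1995) proof of the switching lemma of Håstad (1986), and parallels the Fourier bounds of Tal (2017). It replaces the derivative bounds for rectangles in the interpolation arguments of Fang and Koike (2021) and Chernozhukov et al. (2023). We also borrow the isolation argument of Mulmuley et al. (1987), the symmetry argument of Fang and Koike (2022), and Doeblin splitting as used by Bally and Caramellino (2016). The lower bound embeds a random energy model (Derrida, 1981) in a regression problem.

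Section 2 sets up the estimator, Section 3 states the results, and Section 4 discusses their limits. Lemmas and proofs are in the Appendix.

## 2 Regularization

Let $y=Xw+\varepsilon$, where $X$ is a deterministic $n\times p$ matrix with rows $x_i^T$. The errors $\varepsilon_i$ are i.i.d. with mean $0$ and variance $\sigma^2\in(0,\infty)$. Let $J:\mathbb R^p\to[0,\infty]$ be any lower semicontinuous penalty with $J(0)<\infty$. For an integer $1\le s\le p$, define
$$
\hat w=\operatorname{argmin}\{\|y-X\phi\|_2^2+J(\phi):\ \|\phi\|_0\le s\}. \tag{1}
$$
Ties are resolved by taking the lexicographically smallest solution. The choice $s=p$ removes the size constraint. The penalty of Liu and Wu is $J=\lambda_nCL_\gamma^\epsilon$, where
$$
CL^\epsilon_\gamma(\phi)=\sum_{j=1}^p\big\{(1-\gamma)\min(|\phi_j|/\epsilon,1)+\gamma|\phi_j|\big\}.
$$
We allow $\epsilon=0$, in which case the minimum is read as $I(\phi_j\ne0)$. Best subset selection is the case $J=0$.

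Put $A_n=X^TX/n$, and let $A$ be a symmetric matrix with smallest eigenvalue at least $\kappa>0$. Writing $\|\cdot\|_{\max}$ for the largest absolute entry, set
$$
\eta=\|A_n-A\|_{\max},\qquad B^4=\frac1n\sum_{i=1}^n\|x_i\|_\infty^4,\qquad L=\log(ep).
$$
We assume throughout that $s\eta\le\kappa/2$. Then $A_n$ is positive definite on every set of $s$ coordinates and (1) has a solution, although $A_n$ itself may be singular.

For $z\in\mathbb R^p$, let $u_n(z)$ be the lexicographically smallest minimizer of
$$
V_n(u;z)=-2u^Tz+u^TA_nu+J(w+u/\sqrt n)\quad\text{subject to }\|w+u/\sqrt n\|_0\le s .
$$
Let $S(z)$ be the support of $w+u_n(z)/\sqrt n$, and put
$$
T(z)=\big(u_n(z),\,z_{S(z)}\big),
$$
where $z_S$ is padded with zeros when viewed in $\mathbb R^p$. With $W_n=X^T\varepsilon/\sqrt n$, we have $\sqrt n(\hat w-w)=u_n(W_n)$. Thus $T(W_n)$ determines the estimator, the selected model and the least squares refit on that model. Its Gaussian counterpart is $T(W)$, where $W\sim N(0,\sigma^2A)$.

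## 3 Gaussian Approximation for the Combined Penalty

### 3.1 A Bound in Total Variation

Write $d_{TV}$ for the supremum of the difference in probability over all Borel sets. Some smoothness is needed for convergence in this distance, since discrete errors give a discrete estimator. We use the following condition.

**(D)** $\mathbb E\varepsilon_1^4<\infty$, and the law of $\varepsilon_1$ dominates a positive multiple of Lebesgue measure on some interval.

**Theorem 1** *Under (D), for all $n,p,s,X,w$ and $J$ as in Section 2,*
$$
d_{TV}\big(T(W_n),T(W)\big)\le C\rho_n,\qquad 
\rho_n=\frac{s^2L\log(en)}{\kappa}\Big(\eta+B^2\sqrt{L/n}\Big),
$$
*where $C$ depends only on the law of $\varepsilon_1$.*

The bound does not involve $w,\lambda_n,\gamma$ or $\epsilon$, so all of them may vary freely with $n$. Suppose, for example, that the rows are drawn independently with bounded entries and second-moment matrix $A$, and that $\kappa$ is fixed. Then $\eta=O_p(\sqrt{L/n})$, and conditionally on the design,
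$$
\rho_n=O_p\big(s^2L^{3/2}\log(en)/\sqrt n\big).
$$
For bounded $s$, this matches the rate for rectangles of Chernozhukov et al. (2023), now over all events determined by $T$.

Gaussian errors also satisfy (D). By the triangle inequality, the coverage probability of any confidence set computed from $(\hat w,X_{S(W_n)}^Ty)$ is therefore within $C\rho_n$ of its value under Gaussian errors. For the exact combined penalty, the size constraint can be dropped.

**Corollary 1** *Assume (D) and sub-Gaussian errors. Let $J=\lambda_nCL_\gamma^0$ with $0\le\gamma<1$ and $\lambda_n(1-\gamma)\ge C_0\log(enp)$. Suppose that*
$$
s\ge3\|w\|_0+3\gamma\|w\|_1/(1-\gamma).
$$
*Then the law of the estimator without a size constraint is within $C\rho_n$, in total variation, of its law under $N(0,\sigma^2)$ errors. The constants $C_0$ and $C$ depend only on the law of $\varepsilon_1$.*

### 3.2 Optimality

The factor $s^2$ cannot be reduced, even for the combined penalty with a sparse true vector.

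**Theorem 2** *Suppose that $\mathbb E\varepsilon_1^4<\infty$ and $\mathbb E\varepsilon_1^3\ne0$. There are $c,s_0>0$, depending only on the error law, with the following property. For all $s\ge s_0$ and $n\ge s^2$, there exist*

- *a design with $s\le p\le s^2$, $A_n\succeq I$ and $B\le9$,*
- *a vector $w$ with $\|w\|_0\le s$, and*
- *a penalty $J=\lambda_nCL_\gamma^0$ with $0<\gamma<1$,*

*such that, for $A=A_n$,*
$$
d_{TV}\big(u_n(W_n),u_n(W)\big)\ge c\min(1,s^2/\sqrt n).
$$
*The same inequality holds when the size constraint is removed.*

Here $\eta=0$, so the discrepancy comes entirely from the non-Gaussian errors. Consider designs with $\kappa=1$, $\eta=0$ and $B\le9$, and errors that are skewed and satisfy (D). For such problems, Theorems 1 and 2 determine the worst-case error up to a factor $L^{3/2}\log(en)$. Uniform approximation holds when $s$ is below $n^{1/4}$ by logarithmic factors, and it fails when $s$ is of order $n^{1/4}$.

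### 3.3 Errors with Finite Variance

A weak form of the approximation holds without (D). In the next theorem, the error law and $\kappa$ are fixed, and everything else may depend on $n$.

**Theorem 3** *Let $R_n\ge1$ satisfy $\|u_n(W)\|_\infty=O_p(R_n)$. Put $m_n=s^3L^{3/2}R_n$ and $c_i=m_n\|x_i\|_\infty/\sqrt n$. If*
$$
m_n^2\eta\to0\quad\text{and}\quad\sum_{i=1}^n\mathbb E\min\big(c_i^2\varepsilon_1^2,\ c_i^3|\varepsilon_1|^3\big)\to0,
$$
*then the Lévy–Prokhorov distance, for the norm $\|\cdot\|_\infty$, between the laws of $\sqrt n(\hat w-w)$ and $u_n(W)$ tends to zero.*

This contains Theorem 2 of Liu and Wu (2007). In their setting, $s=p$, $w$, $\gamma$ and $\epsilon>0$ are fixed, $A_n\to A$, $\max_i\|x_i\|_2^2/n\to0$ and $\lambda_n/\sqrt n\to\lambda_0$. The functions $V_n(\cdot\,;W)-J(w)$ are uniformly coercive. They converge locally uniformly to the criterion $V$ of that paper, whose minimizer is almost surely unique. Hence $u_n(W)\to\operatorname{argmin}V$ almost surely, and we may take $R_n=1$. The last condition holds by dominated convergence, because $\sum_ic_i^2$ is bounded and $\max_ic_i\to0$.

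## 4 Discussion

We have shown that the law of a sparse penalized least squares estimator is close to its Gaussian counterpart in total variation, whatever the penalty. The approximating criterion keeps $A_n$ and the exact penalty, which allows the bound to be uniform in $w$ and in the tuning parameters.

Several questions remain. The logarithmic factors in Theorem 1 are not matched by Theorem 2, and we do not claim that the growth conditions of Theorem 3 are optimal. The example in Theorem 2 has strong signals and a small fraction of large design rows. A smaller power of $s$ may suffice for uniformly bounded designs or convex penalties. The absolute and hinge losses are not covered.

## Appendix

Below, $C$ and $c$ are positive constants that depend at most on the error law. After rescaling $X$, $w$ and the argument of $J$, we take $\kappa=1$. We write $1_S$ for the indicator vector of $S$, and $1_j$ for $1_{\{j\}}$.

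Put $b=\sqrt n\,w$. Let $F(\beta)=\frac12V_n(\beta-b;0)$ if $\|\beta\|_0\le s$, and $F(\beta)=\infty$ otherwise. This function is lower semicontinuous and grows at least quadratically. The vector $\hat\beta(z)=b+u_n(z)$ is the lexicographically smallest maximizer of $z^T\beta-F(\beta)$. Denote the maximum by $\Phi(z)$. All selections below are Borel, by the measurable maximum theorem.

Consider a family of *candidates* $a$. Each has a support $S_a$ of size at most $m$, and a score in a totally ordered set that depends on $z$ only through $z_{S_a}$. Suppose that at every $z$ exactly one candidate, the *winner*, has the largest score. A Borel function $f:\mathbb R^p\to[0,1]$ is called *$m$-local* if, for some such family, $f(z)$ depends only on the winner $a$ and on $z_{S_a}$. We require the support of the winner to be Borel in $z$. Translation and scaling of $z$ preserve this class.

**Lemma 1** *Let $f$ be $m$-local, let $G\sim N(0,\Sigma)$ with $\Sigma\succeq tI$ and $t>0$, and put $\Psi(z)=\mathbb Ef(z+G)$. For $1\le k\le4$ and all $z$,*
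$$
\sum_{j_1,\dots,j_k}|\partial_{j_1}\cdots\partial_{j_k}\Psi(z)|\le C\big(m\sqrt{L/t}\big)^k .
$$

**Proof:** Split off an independent $N(0,tI)$ component of $G$ and condition on the rest. This reduces the claim to $z=0$, $t=1$ and $G=Z\sim N(0,I)$. Let $Z'$ be an independent copy of $Z$, and let $Z^U$ be $Z$ with the coordinates in $U$ taken from $Z'$. For a nonempty set $D$, put
$$
\Delta_Df=\sum_{U\subset D}(-1)^{|U|}f(Z^U).
$$
We first show that, for $d\le4$,
$$
\sum_{|D|=d}P(\Delta_Df\ne0)\le Cm^d. \tag{2}
$$

View the points $Z^U$, $U\subset D$, as the vertices of a cube. Let $\mathcal F$ be a face with a nonempty set $D'$ of free coordinates, on which the alternating sum of $f$ is nonzero. Choose a vertex $z^*$ of $\mathcal F$ with the largest winning score. Let $a$ be its winner, and put $D^*=S_a\cap D'$.

At every vertex of $\mathcal F$ that agrees with $z^*$ on $D^*$, the score of $a$ is unchanged. Hence $a$ wins there and $f$ equals $f(z^*)$. It follows that $D^*\neq\emptyset$, since otherwise $f$ would be constant on $\mathcal F$. If $D^*\ne D'$, some way of fixing the coordinates in $D^*$ gives a smaller face with a nonzero alternating sum.

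Suppose that $\Delta_Df\ne0$, and iterate this construction starting from the whole cube. We obtain faces $\mathcal F_1\supset\mathcal F_2\supset\cdots$, vertices $z^i\in\mathcal F_i$ with winners $a_i$, and a partition $D=D_1\cup D_2\cup\cdots$ with $D_i\subset S_{a_i}$. Let $z^\circ$ be the vertex that agrees with $z^i$ on $D_i$ for every $i$. We can move $z^\circ$ into $\mathcal F_i$ by changing only coordinates in $D_1\cup\dots\cup D_{i-1}$, and the resulting vertex has winner $a_i$.

Call $D$ *reachable* if it can be listed as $j_1,\dots,j_d$ so that each $j_i$ lies in the support of the winner at $Z^U$ for some $U\subset\{j_1,\dots,j_{i-1}\}$. For given $(Z,Z')$, at most $\prod_{i\le d}2^{i-1}m$ sets of size $d$ are reachable. We have just shown that if $\Delta_Df\ne0$, then $D$ is reachable after exchanging $Z_j$ and $Z_j'$ on some subset of $D$. Each such exchange preserves the law of $(Z,Z')$. Thus $P(\Delta_Df\ne0)\le2^dP(D\text{ is reachable})$, and summing over $D$ gives (2).

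Now let $\alpha$ be a multi-index of order $k$ with support $D$, and let $H_\alpha$ be the corresponding product of Hermite polynomials. Each nonconstant factor has mean zero, so $\mathbb E[H_\alpha(Z)f(Z^U)]=0$ for nonempty $U\subset D$. Therefore
$$
\partial^\alpha\Psi(0)=\mathbb E[H_\alpha(Z)f(Z)]=\mathbb E[H_\alpha(Z)\Delta_Df].
$$
On the event $\|Z_D\|_\infty\le5\sqrt L$, we have $|H_\alpha(Z)|\le CL^{k/2}$. The complement contributes at most $Cp^{-4}$, by the Cauchy–Schwarz inequality. Summing over $\alpha$ and using (2) completes the proof. ∎

We next define two notions of robustness. For $r>0$ and $d\in(0,1]$, consider the upper semicontinuous functions
$$
\Pi_\beta(\beta')=r\sum_{j:\beta_j=0}|\beta'_j|\qquad\text{and}\qquad \Pi_\beta(\beta')=r\|\beta'-\beta\|_1\,I(\|\beta'-\beta\|_\infty\ge d).
$$
Let $\tilde\beta(z)$ be the lexicographically smallest maximizer of $z^T\beta'-F(\beta')+\Pi_{\hat\beta(z)}(\beta')$. If $\tilde\beta(z)=\hat\beta(z)$, we call $z$ *sharp* for the first choice of $\Pi$, and *stable* for the second.

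**Lemma 2**

*(a) For every Borel set $\mathcal E$, the functions $I\{z\text{ sharp},\,T(z)\in\mathcal E\}$ and $I\{z\text{ stable},\,T(z)\in\mathcal E\}$ are $2s$-local.*

*(b) Let $\|v\|_\infty\le r$. If $z$ is sharp and $v$ vanishes on $S(z)$, then $T(z+v)=T(z)$. If $z$ is stable, then $\|u_n(z+v)-u_n(z)\|_\infty<d$.*

*(c) If $G\sim N(0,\Sigma)$ with $\Sigma\succeq\sigma^2I$, and $R\ge1$, then*
$$
P(G\text{ not sharp})\le Cs^2r\sqrt L,\qquad P(G\text{ not stable},\ \|u_n(G)\|_\infty\le R)\le Cs^2r\sqrt L\,R/d.
$$

**Proof:** (a) Take as candidates the pairs $(\beta,\beta')$ with $F(\beta),F(\beta')<\infty$, supported on the union of the two supports. Order their scores
$$
\big(z^T\beta-F(\beta),\ -\beta,\ z^T\beta'-F(\beta')+\Pi_\beta(\beta'),\ -\beta'\big)
$$
lexicographically. The winner is $(\hat\beta(z),\tilde\beta(z))$.

(b) Write $\hat\beta=\hat\beta(z)$, and let $\beta'\ne\hat\beta$ satisfy $v^T(\beta'-\hat\beta)\le\Pi_{\hat\beta}(\beta')$. Since $\tilde\beta(z)=\hat\beta$, the objective at $z+v$ is no larger for $\beta'$ than for $\hat\beta$. A tie makes $\beta'$ a maximizer in the problem defining $\tilde\beta(z)$, so $\beta'$ is then lexicographically larger than $\hat\beta$. In either case $\hat\beta(z+v)\ne\beta'$. This applies to every $\beta'\ne\hat\beta$ in the sharp case, and to every $\beta'$ with $\|\beta'-\hat\beta\|_\infty\ge d$ in the stable case.

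(c) Put $\Gamma(\beta')=\Phi(z)-z^T\beta'+F(\beta')\ge0$. A point $z$ is sharp, or stable, provided that $\Gamma(\beta')>\Pi_{\hat\beta}(\beta')$ whenever the right side is positive. Let $h=5sr$. We may assume $h\le\sigma/\sqrt L$, since the bounds are otherwise trivial.

Write $G=G_0+\sigma Z$ with $Z\sim N(0,I)$ independent of $G_0$. For fixed $j$, condition on $G_0$ and on the coordinates of $Z$ other than $Z_j$. Let $g(x)$ be the value of $\hat\beta_j$ when the $j$th coordinate of its argument is $x$. It is a subgradient of a convex function of $x$, so it is nondecreasing. Let $\pi_j$ be the conditional probability that $g(G_j)\ne0$. Then $\sum_j\mathbb E\pi_j\le s$.

We claim that if $g(x+h)>0$ or $g(x-h)<0$, the conditional density of $G_j$ at $x$ is at most $C(\pi_j\sqrt L+1/p)$. Let $y$ be the standardized value of $x$, and let $\varphi$ be the standard normal density. If $|y|\ge\sqrt{2L}$, then $\varphi(y)\le1/p$. Otherwise, when $g(x+h)>0$,
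$$
\pi_j\ge\int_{y+1/\sqrt L}^{y+2/\sqrt L}\varphi\ \ge\ c\,\varphi(y)/\sqrt L .
$$
The case $g(x-h)<0$ is symmetric.

Consequently, suppose that for each $j$ we declare *bad* a set of such points $x$ of Lebesgue measure at most $\ell$. Then some coordinate of $G$ is bad with probability at most $C\ell s\sqrt L$. When no coordinate of $z$ is bad, we will use
$$
\Phi(z)-\Gamma(\beta')\pm h\beta_j'\ \le\ \Phi(z\pm h1_j)\ \le\ \Phi(z)\pm h\,g(z_j\pm h), \tag{3}
$$
which follows from the definition of $\Phi$.

For sharpness, call $x$ bad if $g(x)=0$ and either $g(x+h)>0$ or $g(x-h)<0$. Since $\{g=0\}$ is an interval, we may take $\ell=2h$. If no coordinate is bad, (3) gives $\Gamma(\beta')\ge h|\beta'_j|$ for all $j\notin S(z)$. As feasible $\beta'$ are $s$-sparse, $\Gamma(\beta')\ge5\Pi_{\hat\beta}(\beta')$.

For stability, call $x$ bad if $|g(x)-b_j|\le R$ and $g(x+h)-g(x-h)>d/2$. Then $g(x+h)>0$ or $g(x-h)<0$. Moreover, $x$ is within $h$ of the point where $g$ crosses one of the levels in $(d/2)\mathbb Z\cap[b_j-R-1,b_j+R+1]$. We may therefore take $\ell=ChR/d$. If $\|u_n(z)\|_\infty\le R$ and no coordinate is bad, (3) gives $\Gamma(\beta')\ge h(\|\beta'-\hat\beta\|_\infty-d/2)$. For feasible $\beta'$ with $\|\beta'-\hat\beta\|_\infty\ge d$, this is at least $h\|\beta'-\hat\beta\|_1/(4s)>\Pi_{\hat\beta}(\beta')$. ∎

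**Proof of Theorem 1:** Put $\delta=\eta+B^2\sqrt{L/n}$. We may assume $\rho_n\le1$. Since $B^2\ge\|A_n\|_{\max}\ge1/2$, we have
$$
\delta\ge\frac1{2\sqrt n},\qquad s^2L\le2\sqrt n,\qquad B^2\le\sqrt n,\qquad\|A\|_{\max}\le2\sqrt n .
$$
For i.i.d. scalars $\omega_i$, symmetrization and the sub-Gaussian maximal inequality give
$$
\mathbb E\Big\|\frac1n\sum_i\omega_ix_ix_i^T-(\mathbb E\omega_1)A\Big\|_{\max}\le C(\mathbb E\omega_1^2)^{1/2}\delta. \tag{4}
$$

By (D), we can write $\varepsilon_i=\xi_i(a+hU_i)+(1-\xi_i)\varepsilon_i^\circ$ for constants $a$ and $h>0$. Here $\xi_i$ is Bernoulli with mean $q\in(0,1)$, $U_i$ is uniform on $[-1,1]$, and all the variables are independent. Put
$$
\varepsilon_i'=\varepsilon_i-h\xi_iU_i,\qquad \nu=qh^2/3,\qquad \nu'=\sigma^2-\nu .
$$
The $\varepsilon_i'$ are i.i.d. with mean zero, variance $\nu'$ and finite fourth moment, and $U$ is independent of $(\xi,\varepsilon')$. Split $W_n=W'+W''$, where $W'=n^{-1/2}\sum_i\varepsilon_i'x_i$.

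Let $t_0=n^{-10}$, and let $G\sim N(0,t_0A)$ be independent of these variables. Steps 1 and 2 prove that every $2s$-local $f$ satisfies
$$
|\mathbb Ef(W_n+G)-\mathbb Ef(W)|\le C\rho_n. \tag{5}
$$
Step 3 removes $G$.

*Step 1: replacing $W''$.* Let $\Psi_t$ be the convolution of $f$ with $N(0,(t_0+t\nu)A)$, and let $H(t)=\mathbb E\Psi_t(W'+\sqrt{1-t}\,W'')$. Integration by parts gives $\mathbb E[U_ig(U_i)]=\frac12\mathbb E[(1-U_i^2)g'(U_i)]$ for smooth $g$. Together with the heat equation, this yields
$$
H'(t)=\tfrac12\mathbb E\Big\langle\nu A-\frac1n\sum_i\tfrac12h^2\xi_i(1-U_i^2)x_ix_i^T,\ \nabla^2\Psi_t(W'+\sqrt{1-t}\,W'')\Big\rangle .
$$
The weights in the sum have mean $\nu$. By Lemma 1 and (4), $|H'(t)|\le Cs^2L\delta/(t_0+t\nu)$. Hence $|H(1)-H(0)|\le C\rho_n$, and $H(0)=\mathbb Ef(W_n+G)$.

*Step 2: replacing $W'$.* Now let $\Psi_t$ be the convolution of $f$ with $N(0,\{(1-t)(t_0+\nu)+t\sigma^2\}A)$, and let $\tilde H(t)=\mathbb E\Psi_t(\sqrt{1-t}\,W')$. Then $\tilde H(0)=H(1)$ and $\tilde H(1)=\mathbb Ef(W)$. The smoothing covariance is always at least $\nu I$.

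For an independent copy $\tilde\varepsilon$ of $\varepsilon_i'$, the trapezoidal rule gives
$$
\mathbb E[\varepsilon_i'g(\varepsilon_i')]=\tfrac12\mathbb E\big[(\varepsilon_i'-\tilde\varepsilon)\{g(\varepsilon_i')-g(\tilde\varepsilon)\}\big]
=\tfrac12\mathbb E\big[(\varepsilon_i'^2+\nu')g'(\varepsilon_i')\big]+O(\sup|g'''|).
$$
Apply this to $g=n^{-1/2}x_i^T\nabla\Psi_t(\sqrt{1-t}\,W')$ as a function of $\varepsilon_i'$. By Lemma 1, $\sup|g'''|\le C(1-t)^{3/2}s^4L^2\|x_i\|_\infty^4/n^2$. Therefore
$$
\tilde H'(t)=\tfrac12\mathbb E\Big\langle(\nu'-t_0)A-\frac1n\sum_i\tfrac12(\varepsilon_i'^2+\nu')x_ix_i^T,\ \nabla^2\Psi_t(\sqrt{1-t}\,W')\Big\rangle+O(s^4L^2B^4/n).
$$
The first term is $O(s^2L\delta)$ by Lemma 1 and (4). The second is $O(\rho_n^2)$. This proves (5).

*Step 3: removing $G$.* Use sharpness with $r=n^{-2}$. Let $K=n^{-1}\sum_i\xi_ix_ix_i^T$. By (4), the event $\|K-qA\|_{\max}\le q/(2s)$ fails with probability at most $Cs\delta$. On this event, $K_{SS}\succeq(q/2)I$ for all $|S|\le s$, so $\|K_{SS}^{-1}G_S\|_1\le2s\|G\|_\infty/q$. Define $D^S\in\mathbb R^n$ by
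$$
D^S_i=h^{-1}n^{-1/2}x_{i,S}^TK_{SS}^{-1}G_S,
$$
with $D^\emptyset=0$. Regarding $W_n$ as a function of $U$, we have
$$
W_n(U+D^S)=W_n(U)+G+v^S,\qquad v^S=K_{\cdot S}K_{SS}^{-1}G_S-G .
$$
The vector $v^S$ vanishes on $S$.

Both $\|K\|_{\max}$ and $\max_i\|x_i\|_\infty$ are at most $\sqrt n$. Hence $\|D^S\|_\infty$ and $\|v^S\|_\infty$ are at most $Cs\sqrt n\,\|G\|_\infty$, for all $S$ simultaneously. Also $\mathbb E\|G\|_\infty\le Cn^{-19/4}\sqrt L$. By Markov's inequality, there is an event $\Omega$, determined by $(\xi,G)$ and with $P(\Omega^c)\le C\rho_n$, on which all these norms are at most $r$.

Fix a Borel set $\mathcal E$, and condition on $(\xi,\varepsilon',G)$ in $\Omega$. Let $\mathcal U_S$ be the set of $U\in[-1+r,1-r]^n$ for which $z=W_n(U)+G$ is sharp, $S(z)=S$ and $T(z)\in\mathcal E$. By Lemma 2(b), $T(W_n(U+D^S))=T(z)$ on $\mathcal U_S$.

Thus the translates $\mathcal U_S+D^S$ lie in $[-1,1]^n$ and satisfy $T(W_n)\in\mathcal E$. They are disjoint, because they give different selected models. Translation preserves volume, and $P(U\notin[-1+r,1-r]^n)\le1/n$. Consequently,
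$$
\begin{aligned}
P(T(W_n)\in\mathcal E)&\ge P(W_n+G\text{ sharp},\ T(W_n+G)\in\mathcal E)-C\rho_n\\
&\ge P(W\text{ sharp},\ T(W)\in\mathcal E)-C\rho_n\\
&\ge P(T(W)\in\mathcal E)-C\rho_n .
\end{aligned}
$$
The second line uses (5) and Lemma 2(a), and the third uses Lemma 2(c). Applying the result also to $\mathcal E^c$ proves the theorem. ∎

**Proof of Corollary 1:** Let $P_S$ be the projection onto the span of the columns in $S$, and put $\lambda=\lambda_n(1-\gamma)$. For sub-Gaussian errors, $P(\|P_S\varepsilon\|_2^2>C(|S|+x))\le e^{-x}$ for $x>0$ (Hsu et al., 2012). Take $x=|S|\log(2np)$ and sum over nonempty $S$. If $C_0$ is large, then with probability at least $1-1/n$ we have $\|P_S\varepsilon\|_2^2\le\lambda|S|/2$ for all $S$.

On this event, any $\phi$ whose objective value is at most that of $w$ satisfies
$$
\lambda\|\phi\|_0\le J(w)+2\varepsilon^TX(\phi-w)-\|X(\phi-w)\|_2^2\le J(w)+\tfrac\lambda2(\|\phi\|_0+\|w\|_0).
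$$
Hence $\|\phi\|_0\le3J(w)/\lambda\le s$, so the constrained and unconstrained problems have the same minimizers. The same is true for Gaussian errors. Apply Theorem 1 to both error laws and use the triangle inequality. ∎

The lower bound needs a maximum of sums of $t$ Gaussian variables that is concentrated on a bounded scale with probability bounded below.

**Lemma 3** *For every sufficiently large integer $t$, there are $a\in[-1,1]^{t^2}$ and $\theta\in[c,1]$ such that the family*
$$
\mathcal C=\Big\{S\subset\{1,\dots,t^2\}:\ |S|=t,\ \sum_{j\in S}a_j=0\Big\}
$$
*is nonempty, and $M(z)=\max_{S\in\mathcal C}\sum_{j\in S}z_j$ satisfies $|\mathbb Ee^{i\theta M(Z)}|\ge c$ for $Z\sim N(0,I)$.*

**Proof:** Let $\alpha=P(N(0,1)>\sqrt t)\asymp e^{-t/2}/\sqrt t$, and put $N=\lceil\binom{t^2}{t}\alpha/\sqrt t\rceil$. The quantity being rounded exceeds $1$ for large $t$. Draw the $a_j$ independently and uniformly from $\{-N,\dots,N\}$. We divide them by $N$ at the end.

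A sum of $m$ of the $a_j$ is symmetric and log-concave on $\mathbb Z$, so its largest atom $q_m$ is at zero. The largest atom of a discrete log-concave law lies between $(1+12\operatorname{Var})^{-1/2}$ and $2(1+4\operatorname{Var})^{-1/2}$ (Bobkov et al., 2022). Hence $q_m\asymp1/(N\sqrt m)$.

Let $K$ count the sets $S\in\mathcal C$ with $\sum_{j\in S}Z_j>t$. Then $\mu=\mathbb EK=\binom{t^2}{t}q_t\alpha\asymp1$. Consider two $t$-sets with overlap $j<t$. The following three estimates hold.

- The proportion of ordered pairs with this overlap is at most $\binom tjt^{-j}\le1/j!$.
- Both sets lie in $\mathcal C$ with probability at most $q_tq_{t-j}\le Cq_t^2\sqrt{j+1}$. Here we use $t/(t-j)\le j+1$.
- With $\varrho=j/t$, shifting the bivariate normal density to the corner $(\sqrt t,\sqrt t)$ shows that both Gaussian sums exceed $t$ with probability at most
$$
\frac{(1+\varrho)^2e^{-t/(1+\varrho)}}{2\pi t\sqrt{1-\varrho^2}}\le C\alpha^2e^j\sqrt{j+1}.
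$$

Therefore $\mathbb EK^2\le\mu+C\mu^2\sum_j(j+1)e^j/j!\le C$. The second moment inequality gives $P(M>t)\ge c$, where $M=-\infty$ if $\mathcal C$ is empty. A first moment bound gives $P(M>t+x)\le\mu e^{-x}$ for $x>0$.

Hence, for some fixed $a$, the variable $M(Z)$ lies in an interval of length one with probability at least $c$. Esseen's inequality (Petrov, 1995) bounds this probability by $C\int_{-1}^1|\mathbb Ee^{i\theta M(Z)}|\,d\theta$. Since the integrand is even and at most $1$, the required $\theta$ exists. ∎

**Proof of Theorem 2:** *The design.* Let $t=\lfloor s/17\rfloor$ and $k=\max(k_0,\lceil n/t^4\rceil)$, where $k_0$ is a large constant. Split the predictors into a block $I_0$ of size $16t+8$ and blocks $I_1,I_2$ of size $t^2$ each. For large $s_0$, we have $|I_0|\le s\le p\le s^2$ and $n-k\ge n/2\ge p+4$. Put
$$
l=\tfrac121_{I_0}+1_{I_1\cup I_2},\qquad v=1_{I_1}-1_{I_2}.
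$$
Let $a^{(1)}$ and $a^{(2)}$ be the vector of Lemma 3 placed on $I_1$ and on $I_2$, with zeros elsewhere.

Choose $p+3$ orthogonal vectors in $\mathbb R^{n-k}$ with squared norm $n$ and entries bounded by $2$. Rescaled discrete cosine vectors have these properties. Let the first $p$ form a matrix $H$, and call the others $f_0,f_1,f_2$. The first $n-k$ rows of $X$ are
$$
H+f_0l^T+f_1a^{(1)T}+f_2a^{(2)T}.
$$
The last $k$ rows all equal $\pm t^{-1}\sqrt{n/k}\,v^T$, with a common sign to be chosen later. For either sign, $B^4\le8^4+n/(kt^4)\le9^4$ and
$$
A_n=I+ll^T+a^{(1)}a^{(1)T}+a^{(2)}a^{(2)T}+t^{-2}vv^T .
$$
For a large number $R$, take $b=(R/4)1_{I_0}$, $\lambda_n(1-\gamma)=R^2$ and $\lambda_n\gamma=\sqrt n$.

*The estimator.* Write $\beta=R\phi$ and $b_0=b/R$. Up to a constant, the criterion is $R^2Q(\phi)+R(\|\phi\|_1-2z^T\phi)$, where
$$
Q(\phi)=\|\phi-b_0\|_2^2+(l^T\phi-2t-1)^2+\|\phi\|_0+(a^{(1)T}\phi)^2+(a^{(2)T}\phi)^2+t^{-2}(v^T\phi)^2 .
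$$
Bound the second term below using $x^2\ge-2x-1$, with equality only at $x=-1$. The first three terms then separate across coordinates.

A coordinate in $I_1\cup I_2$ contributes $\phi_j^2-2\phi_j+I(\phi_j\ne0)$, which is minimized exactly at $0$ and $1$. A coordinate in $I_0$ contributes $(\phi_j-\frac14)^2-\phi_j+I(\phi_j\ne0)$, which is minimized only at $0$. The first three terms are thus minimized exactly by the vectors $1_S$ with $S\subset I_1\cup I_2$ and $|S|=2t$. The other terms are nonnegative. They vanish at such a vector exactly when $S\cap I_1$ and $S\cap I_2$ both belong to $\mathcal C$. These vectors are therefore the minimizers of $Q$.

Fix $z$ and let $R\to\infty$, with or without the size constraint. Since $Q$ is coercive and lower semicontinuous, $Q(\hat\beta/R)\to\min Q$, and all limit points of $\hat\beta/R$ minimize $Q$. Along a convergent subsequence the quadratic terms converge, so $\|\hat\beta\|_0$ converges to $2t$. Hence, for large $R$, the support $S$ of $\hat\beta$ is one of the sets just described, and its nonzero coefficients are positive.

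The quadratic part of $Q$ is stationary at $1_S$ within $\mathbb R^S$. Therefore
$$
\hat\beta_S=R1_S+(A_n)_{SS}^{-1}\big(z_S-\tfrac121_S\big),
$$
and the criterion equals $R^2\min Q+2tR-2R\sum_{j\in S}z_j+O(1)$. So for large $R$, the set $S$ maximizes $\sum_{j\in S}z_j$ among the admissible sets, and $z_S$ can be recovered from $\hat\beta$. Consequently, a Borel function of $\hat\beta(z)$, depending on $R$, equals
$$
\Lambda(z)=M(z_{I_1})-M(z_{I_2})
$$
for all sufficiently large $R$. It follows that
$$
\liminf_{R\to\infty}d_{TV}\big(u_n(W_n),u_n(W)\big)\ge d_{TV}\big(\Lambda(W_n),\Lambda(W)\big). \tag{6}
$$

*The discrepancy.* Since $\Lambda$ is positively homogeneous, we may take $\sigma=1$. Let $Y=n^{-1/2}H^T(\varepsilon_1,\dots,\varepsilon_{n-k})^T$, and let $\zeta=k^{-1/2}\sum_{i>n-k}\varepsilon_i$, which is independent of $Y$. The components of $W_n$ along $a^{(1)}$ and $a^{(2)}$ do not affect sums over sets in $\mathcal C$. The component along $l$ cancels in the difference. Thus
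$$
\Lambda(W_n)=\Lambda(Y)\pm2\zeta .
$$

With $\theta$ from Lemma 3, put $\psi=\mathbb Ee^{i\theta\Lambda(Y)}$ and $\chi=\mathbb Ee^{2i\theta\zeta}$. Applying the last display to Gaussian errors gives
$$
g:=\mathbb Ee^{i\theta\Lambda(W)}=|\mathbb Ee^{i\theta M(Z)}|^2e^{-2\theta^2}\ge c.
$$
Taylor expansion gives
$$
\chi=e^{-2\theta^2}\Big(1-\frac{4i\theta^3\,\mathbb E\varepsilon_1^3}{3\sqrt k}\Big)+O(1/k).
$$
Hence $|\operatorname{Im}\chi|\ge c/\sqrt k$ when $k_0$ is large.

Let $\tau$ be the larger value of the right side of (6) over the two signs. Then $|\psi\chi-g|\le2\tau$ and $|\psi\bar\chi-g|\le2\tau$. These inequalities give $|\psi|\ge g-2\tau$ and $|\psi|\,|\operatorname{Im}\chi|\le2\tau$. Therefore $\tau\ge c/\sqrt k\ge c\min(1,s^2/\sqrt n)$. Choosing the corresponding sign and a large $R$ completes the proof. ∎

**Proof of Theorem 3:** Fix $d\in(0,1]$, $K\ge1$ and $\theta>0$. Use stability with $r=\theta/(s^2\sqrt L\,R_n)$. Let $G\sim N(0,r^2I/(K^2L))$ be independent of $W_n$ and $W$. Markov's inequality gives $P(\|G\|_\infty>r)\le C/K$.

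For any $2s$-local $f$, Lemma 1 bounds the sum of the absolute $k$th derivatives of $z\mapsto\mathbb Ef(z+G)$ by $C(Km_n/\theta)^k$. Replace the errors one at a time by $N(0,\sigma^2)$ variables, using a second-order Taylor expansion. Then interpolate between the covariances $\sigma^2A_n$ and $\sigma^2A$. With $C'$ depending also on $K$ and $\theta$, we obtain
$$
|\mathbb Ef(W_n+G)-\mathbb Ef(W+G)|\le C'\Big\{\sum_i\mathbb E\min(c_i^2\varepsilon_1^2,c_i^3|\varepsilon_1|^3)+\sum_ic_i^3+m_n^2\eta\Big\}. \tag{7}
$$
The hypothesis forces $\max_ic_i\to0$. For $c_i\le1$, the $i$th term of the first sum is at least $c\,c_i^3$. Hence the right side of (7) tends to zero, uniformly in $f$.

Let $\mathcal E^d$ be the open $d$-neighborhood of a Borel set $\mathcal E$, and put
$$
\Delta=P(\|u_n(W)\|_\infty>KR_n)+C/K+CK\theta/d .
$$
Apply Lemma 2(b) at $W$, and Lemma 2(c) to both $W$ and $W+G$. This gives
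$$
P(u_n(W)\in\mathcal E)\le P(W+G\text{ stable},\ u_n(W+G)\in\mathcal E^d)+\Delta .
$$
By (7) and Lemma 2(a), we may replace $W$ by $W_n$ in the probability on the right, at a cost $o(1)$. Another application of Lemma 2(b) gives
$$
P(u_n(W)\in\mathcal E)\le P(u_n(W_n)\in\mathcal E^{2d})+\Delta+C/K+o(1),
$$
uniformly in $\mathcal E$. Choose $K$ large and then $\theta$ small. The Lévy–Prokhorov distance is then eventually at most $2d$, and $d$ was arbitrary. ∎
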